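\documentclass[11pt,letterpaper]{article}

\usepackage[letterpaper, total={6.5in, 9.5in}]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{restatement}{Restatement}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\NCD}[1][\eta^2]{\widetilde{\mathrm{CD}}_{#1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}

\title{Why Three Fairness--Privacy Regimes?\\ A Short Proof via the Variance Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Noise added for privacy can widen or narrow the gap in classification difficulty between two groups. Nichani, Hsu, Chen and Jeong measure this gap by the \textit{Noisy Chernoff Difference}, and their main theorem sorts its behavior on isotropic Gaussian data into three cases. We give a short, self-contained proof that takes no derivatives. Written in terms of the ratio of the two noisy variances, the gap is a difference of heights on one U-shaped curve, and the three cases are three places to start on that curve. The proof also corrects one boundary case, where the original statement is false. Separately, we give a direct proof of their second theorem, the consistency of a Chernoff Information estimator, with an explicit error bound.
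\end{abstract}

\section{Introduction}\label{sec:intro}

A model trained on personal data is expected both to protect individuals and to serve different groups equally well. Adding noise to the data helps with the first goal, but the same noise may cost one group more than another. \citet{nichani2026} study this effect through the difference between the Chernoff Informations of two groups. Their central result (their Theorem~1) says that, for isotropic Gaussians, this difference responds to growing noise in one of three ways. It climbs to a peak, or it drops to zero before climbing to a peak, or it never climbs.

Why these three shapes, and why are the two thresholds between them a number and its square? We show that both facts can be read from the curve in Figure~\ref{fig:curve}. Our contributions are:

\begin{itemize}
\item We give a \textbf{derivative-free proof} of the three-case theorem. One identity, Equation~\eqref{eq:key}, yields all three cases, the intervals of monotonicity, and the location and height of the peak.
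\item We \textbf{correct a boundary case}. One strict inequality in the original statement must be made weak (Remark~\ref{rem:boundary}). For all other parameters we prove the theorem as originally stated.
\item We give a \textbf{direct proof of consistency} for the estimator of \citet{nichani2026} (Section~\ref{sec:cine}). This part is independent of the rest.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=8cm,y=0.8cm]
\draw[->] (0,3.3) -- (1.4,3.3) node[right] {$w$};
\draw[thick,domain=0.15:1.3,samples=100] plot (\x,{4*\x+1/\x}) node[right] {$h(w)$};
\draw[dashed] (0,5) node[left] {$h(1)$} -- (1.35,5);
\draw[dotted] (0.25,5) -- (0.25,3.3) node[below] {$r^2$};
\draw[dotted] (0.5,5) -- (0.5,3.3) node[below] {$r\vphantom{r^2}$};
\draw[dotted] (1,5) -- (1,3.3) node[below] {$1\vphantom{r^2}$};
\fill (1,5) circle (2pt);
\node at (0.12,2.2) {\small Case 2};
\node at (0.375,2.2) {\small Case 1};
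\node at (0.9,2.2) {\small Case 3};
\end{tikzpicture}
\caption{\textbf{The proof in one picture.} Noise moves the variance ratio $w$ toward $1$. The gap between the groups is proportional to the vertical distance from the curve to the dashed line. Here $r<1$ is the ratio of the groups' mean separations, and the labels show where $w$ starts in each case.}
\label{fig:curve}
\end{figure}

\section{Related Works}

\paragraph{Privacy and Fairness.}
\citet{bagdasaryan2019} observe that private training can lower accuracy unevenly across groups, and \citet{cummings2019} study when privacy and fairness constraints can be met together. The closest work to ours is \citet{nichani2026}. The Noisy Chernoff Difference, the three-case theorem, the formulas for its turning points and peak, and the consistency theorem are all theirs.\footnote{The three behaviors were announced earlier in \textit{Can We Catch the Two Birds of Fairness and Privacy?}, \url{https://www.iclr.cc/virtual/2025/33865}.} Theirs is the only earlier proof of the three-case theorem that we know. It differentiates the signed gap, solves a quadratic for the critical points, and evaluates both the second derivative and the gap at the admissible root. It then locates the zero and treats the monotone case by two more sign arguments. We replace these steps with one change of variable.

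\paragraph{Chernoff Information.}
This divergence goes back to \citet{chernoff1952}; see \citet{nielsen2022} for a modern account. \citet{dutta2020} use it to measure the separability of a group, and show that unequal separability forces a trade-off between fairness and accuracy. Its value for Gaussians with equal covariance is classical and is used by \citet{dutta2020}. We include the usual derivation by completing the square. Our other ingredient, the shape of $w\mapsto aw+b/w$, is the textbook fact behind the inequality of arithmetic and geometric means. What we add is the reduction of the theorem to that fact.

\section{Problem Setting and Background}

There are two groups, $P$ and $Q$, and a binary label. Given label $i\in\{0,1\}$, the features have density $P_i$ on $\mathbb{R}^d$ in the first group and $Q_i$ in the second.

\textbf{Privacy.} Each feature vector is perturbed by independent $\N(0,\eta^2\I)$ noise, and the variance $\eta^2\ge0$ serves as the privacy level. We write $\widetilde P_i$ and $\widetilde Q_i$ for the perturbed densities.

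\begin{definition}[Chernoff Information \citep{chernoff1952}]
For densities $P_0$ and $P_1$, let
\[
C(P_0,P_1)=-\inf_{u\in(0,1)}\log\int P_0(x)^{1-u}P_1(x)^u\,dx .
\]
\end{definition}

A larger value means that the two labels are easier to tell apart. The next quantity compares the groups in this respect.

\begin{definition}[Noisy Chernoff Difference \citep{nichani2026}]
At privacy level $\eta^2$, let
\[
\NCD=\bigl|C(\widetilde P_0,\widetilde P_1)-C(\widetilde Q_0,\widetilde Q_1)\bigr| .
\]
\end{definition}

\textbf{Goal.} We want to determine where $\NCD$ rises and where it falls as $\eta^2$ runs over $[0,\infty)$.

\section{Gaussian Data: One curve gives all three cases}\label{sec:gauss}

Fix $\sigma,\tau>0$ and mean vectors $\mu_0,\mu_1,\zeta_0,\zeta_1\in\mathbb{R}^d$, and set
\begin{equation}\label{eq:model}
P_i=\N(\mu_i,\sigma^2\I),\qquad Q_i=\N(\zeta_i,\tau^2\I),\qquad
p=\|\mu_0-\mu_1\|_2,\qquad q=\|\zeta_0-\zeta_1\|_2 .
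\end{equation}
Swapping the groups does not change $\NCD$, so we may assume $p\ge q$. We start from the known closed form.

\begin{lemma}\label{lem:closed}
In the model \eqref{eq:model},
\[
\NCD=\frac18\left|\frac{p^2}{\sigma^2+\eta^2}-\frac{q^2}{\tau^2+\eta^2}\right| .
\]
\end{lemma}

\begin{theorem}[Theorem 1 of \citet{nichani2026}, with the boundary corrected]\label{thm:main}
In the model \eqref{eq:model} with $p\ge q$, the function $\eta^2\mapsto\NCD$ behaves as follows on $[0,\infty)$.
\begin{enumerate}
\item[(i)] \textbf{(Case 1)} If $\frac{q^2}{p^2}\le\frac{\tau^2}{\sigma^2}<\frac qp<1$, it strictly increases up to a maximum point $\eta^2_{\max}>0$ and then strictly decreases.
\item[(ii)] \textbf{(Case 2)} If $\frac{\tau^2}{\sigma^2}<\frac{q^2}{p^2}<1$, it strictly decreases to $0$ at a reflection point $\eta^2_{\mathrm{ref}}>0$, strictly increases up to a local maximum point $\eta^2_{\max}$, and then strictly decreases.
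\item[(iii)] \textbf{(Case 3)} Otherwise it is non-increasing. This includes $p=q$, and in particular $p=q=0$.
\end{enumerate}
Where they occur, the turning points and the peak are
\begin{equation}\label{eq:points}
\eta^2_{\mathrm{ref}}=\frac{q^2\sigma^2-p^2\tau^2}{p^2-q^2},\qquad
\eta^2_{\max}=\frac{q\sigma^2-p\tau^2}{p-q},\qquad
\NCD[\eta^2_{\max}]=\frac{(p-q)^2}{8(\sigma^2-\tau^2)} .
\end{equation}
\end{theorem}

Appendix~\ref{app:gauss} proves the lemma and the theorem. The idea is that, for $\sigma\ne\tau$,
\begin{equation}\label{eq:key}
\NCD=\frac{|h(1)-h(w)|}{8\,|\sigma^2-\tau^2|},
\qquad\text{where}\quad
w=\frac{\tau^2+\eta^2}{\sigma^2+\eta^2},\quad h(w)=p^2w+\frac{q^2}{w}.
\end{equation}
Noise moves $w$ from $\tau^2/\sigma^2$ toward $1$. When $0<q<p$, the curve $h$ has its lowest point at $r=q/p$ and has the same height at $r^2$ as at $1$. These two points are the two thresholds of the theorem.

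\textbf{Case 1: The Gap First Widens.} The ratio starts in $[r^2,r)$, where the curve in Figure~\ref{fig:curve} is on or below the dashed line and is falling. The gap grows until $w$ reaches the bottom.

\textbf{Case 2: The Gap Closes and Reopens.} The ratio starts to the left of $r^2$, where the curve is above the line. The gap vanishes at $w=r^2$, and from there Case~1 takes over.

\textbf{Case 3: The Gap Never Widens.} The ratio does not pass through the bottom on its way to $1$, so the curve only gets closer to the line.

\begin{remark}[The boundary case]\label{rem:boundary}
\citet{nichani2026} state (i) with $q^2/p^2<\tau^2/\sigma^2$, which sends the boundary $\tau^2/\sigma^2=q^2/p^2<1$ to Case~3. The conclusion fails there. For $p=\sigma=2$ and $q=\tau=1$, Lemma~\ref{lem:closed} gives $\NCD[0]=0$ and $\NCD[2]=1/24$. On this boundary the groups start out equally separable, and noise creates the gap. The slip is one of statement, as their critical-point calculation also finds a maximum here.
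\end{remark}

\begin{remark}[The maximum in Case 2]
The maximum in Case~2 is local, as it is in the original proof, and it need not be global. For the example of \citet{nichani2026} with $p=5.5$, $q=2.4$, $\sigma=3$ and $\tau=0.25$, the peak is about $0.13$ while $\NCD[0]\approx 11.1$.
\end{remark}

\section{Consistency of Chernoff Information Neural Estimation (CINE)}\label{sec:cine}

For data without a closed form, \citet{nichani2026} learn an estimate $\rho_n$ of the density ratio $\rho=P_1/P_0$ and report
\[
\widehat C_n=-\inf_{u\in(0,1)}\log\frac1n\sum_{i=1}^n\rho_n(X_i)^u .
\]
We work under the assumptions of their Appendix~E. The densities have a common support, on which $\rho$ and the clipped estimate $\rho_n$ take values in a fixed interval $[1/B,B]$ with $B\ge1$. The points $X,X_1,\dots,X_n$ are independent draws from $P_0$, and are independent of $\rho_n$. We call $\rho_n$ \textit{consistent} if $\rho_n(X)-\rho(X)\to0$ in probability. By bounded convergence, this holds whenever $\rho_n(x)\to\rho(x)$ in probability for $P_0$-almost every $x$.

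\begin{theorem}[Theorem 2 of \citet{nichani2026}, with an error bound]\label{thm:cine}
Under these assumptions,
\begin{equation}\label{eq:rate}
\E\bigl|\widehat C_n-C(P_0,P_1)\bigr|\le B^2\left(\E|\rho_n(X)-\rho(X)|+\frac{\log B}{\sqrt n}\right).
\end{equation}
In particular, if $\rho_n$ is consistent, then $\widehat C_n\to C(P_0,P_1)$ in probability.
\end{theorem}

The original proof uses Skorokhod's representation, stochastic equicontinuity, and the Newey--McFadden theorem on the convergence of optimizers. Since only the optimal value matters, Appendix~\ref{app:cine} compares the objectives directly. It uses the standard device of bounding a function by the integral of its derivative.

\section{Conclusion and Future Work}

For isotropic Gaussians, privacy noise pulls the ratio of the two variances toward $1$, and the three fairness--privacy regimes record where that ratio starts. The argument depends on each group having a single variance. With general covariance matrices there is no single ratio to follow, and it would be interesting to know which covariance structures still allow only these three shapes.

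\clearpage
\appendix

\section*{Appendix}

Appendix~\ref{app:gauss} contains the whole proof of the three-case theorem, starting from the definitions. Appendix~\ref{app:cine} proves consistency.

\section{Isotropic Gaussian Proofs}\label{app:gauss}

\begin{restatement}[Lemma~\ref{lem:closed}]
In the model \eqref{eq:model}, $8\,\NCD=\bigl|p^2/(\sigma^2+\eta^2)-q^2/(\tau^2+\eta^2)\bigr|$.
\end{restatement}

\begin{proof}
Adding independent Gaussian noise gives $\widetilde P_i=\N(\mu_i,s\I)$ with $s=\sigma^2+\eta^2$. For $\mu_u=(1-u)\mu_0+u\mu_1$,
\[
(1-u)\|x-\mu_0\|_2^2+u\|x-\mu_1\|_2^2=\|x-\mu_u\|_2^2+u(1-u)p^2 .
\]
So $\widetilde P_0^{\,1-u}\widetilde P_1^{\,u}$ is $e^{-u(1-u)p^2/(2s)}$ times the density of $\N(\mu_u,s\I)$. Integrating and using $\max_u u(1-u)=1/4$ gives $C(\widetilde P_0,\widetilde P_1)=p^2/(8s)$. The same argument applies to $Q$.
\end{proof}

\begin{restatement}[Theorem~\ref{thm:main}, in brief]
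Let $p\ge q$. Then $\NCD$ (i) rises and then falls if $\frac{q^2}{p^2}\le\frac{\tau^2}{\sigma^2}<\frac qp<1$; (ii) falls to $0$, rises, and then falls if $\frac{\tau^2}{\sigma^2}<\frac{q^2}{p^2}<1$; and (iii) is non-increasing otherwise. The turning points and the peak are given by \eqref{eq:points}.
\end{restatement}

\begin{proof}
If $\sigma=\tau$ or $q=0$, we are in Case~3, and $8\,\NCD=(p^2-q^2)/(\sigma^2+\eta^2)$ is non-increasing. So assume $\sigma\ne\tau$ and $r=q/p\in(0,1]$.

Let $w=(\tau^2+\eta^2)/(\sigma^2+\eta^2)$ and $h(w)=p^2w+q^2/w$. Then
\[
1-w=\frac{\sigma^2-\tau^2}{\sigma^2+\eta^2},\qquad \frac1w-1=\frac{\sigma^2-\tau^2}{\tau^2+\eta^2}.
\]
By the first equation, as $\eta^2$ runs over $[0,\infty)$, the ratio $w$ moves continuously and strictly monotonically from $w_0=\tau^2/\sigma^2$ with limit $1$. Substituting both equations into Lemma~\ref{lem:closed} gives \eqref{eq:key}:
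\[
8\,|\sigma^2-\tau^2|\,\NCD=\bigl|p^2(1-w)-q^2(1/w-1)\bigr|=|h(1)-h(w)| .
\]
Since $h(a)-h(b)=p^2(a-b)\bigl(1-\frac{r^2}{ab}\bigr)$ for $a,b>0$, the function $h$ strictly decreases on $(0,r]$, strictly increases on $[r,\infty)$, and satisfies $h(r^2)=h(1)$.

\smallskip\noindent\textbf{Cases 1 and 2.}
Together these cases are exactly $w_0<r<1$, so $w$ increases. By the shape of $h$, the distance $|h(1)-h(w)|$ strictly decreases to $0$ on $(0,r^2]$, strictly increases on $[r^2,r]$, and strictly decreases on $[r,1)$. Starting at $w_0\in[r^2,r)$ gives (i), and starting at $w_0<r^2$ gives (ii). The turning points are at $w=r^2$ and $w=r$, and $h(1)-h(r)=(p-q)^2$, which gives \eqref{eq:points}.

\smallskip\noindent\textbf{Case 3.}
Now $w_0\ge r$ or $r=1$. Either way $h$ is monotone between $w_0$ and $1$, so $|h(1)-h(w)|$ decreases as $w$ approaches $1$.
\end{proof}

\section{Consistency}\label{app:cine}

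\begin{restatement}[Theorem~\ref{thm:cine}]
Under the assumptions of Section~\ref{sec:cine}, the bound \eqref{eq:rate} holds, and $\widehat C_n$ is consistent whenever $\rho_n$ is.
\end{restatement}

\begin{proof}
For $u\in[0,1]$, let
\[
g(u)=\E[\rho(X)^u],\qquad g_n(u)=\frac1n\sum_{i=1}^n\rho(X_i)^u,\qquad \widehat g_n(u)=\frac1n\sum_{i=1}^n\rho_n(X_i)^u .
\]
Then $C(P_0,P_1)=-\inf\log g$ and $\widehat C_n=-\inf\log\widehat g_n$. These functions take values in $[1/B,B]$, where $\log$ is $B$-Lipschitz. The infima of two functions differ by at most their uniform distance, so
\[
\bigl|\widehat C_n-C(P_0,P_1)\bigr|\le B\bigl(\|\widehat g_n-g_n\|_\infty+\|g_n-g\|_\infty\bigr).
\]
For every $u\in[0,1]$, the map $a\mapsto a^u$ is also $B$-Lipschitz on $[1/B,B]$. Hence
\[
\E\|\widehat g_n-g_n\|_\infty\le B\,\E|\rho_n(X)-\rho(X)| .
\]
Next, $g_n'(u)$ is an average of $n$ independent copies of $\rho(X)^u\log\rho(X)$, which is at most $B\log B$ in absolute value. Its mean is therefore $g'(u)$, and its variance is at most $(B\log B)^2/n$. As $g_n(0)=g(0)=1$,
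\[
\E\|g_n-g\|_\infty\le\int_0^1\E|g_n'(u)-g'(u)|\,du\le\frac{B\log B}{\sqrt n}.
\]
This proves \eqref{eq:rate}. If $\rho_n$ is consistent, the right side of \eqref{eq:rate} tends to $0$ by bounded convergence, and Markov's inequality gives convergence in probability.
\end{proof}

\end{document}
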